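\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Exponential convergence of adaptive importance sampling with a linear model in the presence of a sign problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive importance sampling is known to converge exponentially for Markov chain expectations with nonnegative scores and positive discount factors, given an exact finite-dimensional model. Here the discount factors may be negative or complex, so that the path sum need not converge absolutely under any change of measure, and the model need not be exact. It is assumed that the normalized operator of the underlying linear equation is bounded below by $\lambda$ on an $L^2$ space, that the chain can be run in both directions, and that the model is the span of $p$ functions of norm at most one that can be evaluated along paths.

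An algorithm is given that uses on average $O(p\log(2/\lambda\epsilon))$ paths of $O(\lambda^{-2}\log(2p/\epsilon))$ steps, whatever the size of the state space. Its root mean square error at a prescribed state of unit mass is at most $3/\lambda$ times the residual of any model function, plus $\epsilon$ times the norm of that function's coefficients. Replacing $3$ by $1/50$ requires, in the worst case, work exponential in $1/\lambda$. The method also applies to a sparse Hermitian matrix with a spectral gap, whose ground state lies in the model and does not vanish at a known state. It computes the lowest eigenvalue at a cost polynomial in the number of digits, and it samples from the squared ground state.
\end{abstract}

\section{Introduction}

Booth~\cite{Booth} proposed exponentially convergent Monte Carlo methods for particle transport. One simulates under the change of measure that would have zero variance if the current approximation were exact, and fits a better approximation to the outcome. Convergence was analyzed by Kollman et al~\cite{KBCP} for discrete chains, by Baggerly et al~\cite{BCP} for general state spaces, and by Desai~\cite{Desai} for the Perron-Frobenius eigenvalue; see also~\cite{DG}. Awad et al~\cite{AGR} identified the expectations that have a Markov zero-variance measure: cumulative rewards with nonnegative scores and positive discount factors. Meester~\cite{Meester} proved exponential convergence for most of this class and suggested that it is, in a sense, the largest for which this can be expected. In these theorems the model for the solution is exact, and the number of replications has to exceed an unspecified threshold.

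Positivity excludes most linear equations. With negative or complex discount factors, the equation for the expectation may be well conditioned while the sum over paths diverges absolutely. A change of measure cannot repair this, because it leaves the expected modulus of each term unchanged (compare~\cite{JML}). This obstacle is known as the sign problem.

The present paper shows that a good linear model is enough to overcome it, at explicit polynomial cost. Consider an equation $A\mu=b$, where $A$ is dominated by a Markov kernel that has a time reversal, and $\|Av\|\geq\lambda\|v\|$ in $L^2$. Let $B=[B_1,\ldots,B_p]$ be any functions of norm at most one. Theorem~\ref{main} gives an estimate $\hat\mu$ of the solution at a state $x_0$ of unit mass with
\[
\bigl(\E|\hat\mu-\mu(x_0)|^2\bigr)^{1/2}\leq\min_{\alpha\in\C^p}\Bigl\{\frac3\lambda\|b-AB\alpha\|+\epsilon|\alpha|\Bigr\},
\]
where $\epsilon$ decreases like $\lambda^{-1}\me^{-n/4p}$ in the expected number $n$ of paths. No initial approximation, design points or mixing conditions are needed. For an exact model identified by a design, as in the earlier papers, the convergence is exponential with fixed expected work per iteration (Theorem~\ref{expconv}). For an inexact model, the first term cannot in general be reduced by more than a constant factor at subexponential cost (Proposition~\ref{lower}).

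The change of measure has a new task here, which is to find the places where the model should be fitted. With each function $v$ satisfying $v(x_0)=1$ a stopped Markov chain is associated. It stops quickly, and its stopping point has a density of at most $2|Av|^2/\lambda^2$. The equation at that point therefore detects the error direction $v$, and it is unlikely to be one where the model is unusually poor. Taking for $v$ the currently least determined direction of the model gives the algorithm. It differs from the algorithm of~\cite{Meester}, and since it needs a reversed kernel and an $L^2$ bound, the theorem of that paper is not a special case.

Several earlier ideas are relevant. Halton's sequential method~\cite{Halton} permits signs, but relies on the usual path sums. Bertsekas and Yu~\cite{BY} fit linear models to general equations by simulation, with a sampling distribution chosen in advance. Optimal weighted least squares~\cite{CM} and quantum-inspired algorithms~\cite{Tang} presuppose that squared-amplitude densities on the whole space can be sampled, which is not assumed here.

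The closest work comes from quantum Monte Carlo. The fixed-node construction~\cite{tenHaaf} turns a signed trial function into a Markov chain, and its iteration is studied in~\cite{RHK,KC}. Bravyi et al use local resampling from squared amplitudes~\cite{BGL}, and show that the exact ground state of a gapped Hamiltonian defines a rapidly mixing chain~\cite{BCGL}. Jiang~\cite{Jiang} verifies a claimed ground state by letting such a chain search for a violation of the eigenvalue equation. In these three papers the function is given, whereas here it has to be found. Lemma~\ref{form} below is a relative of the IMS localization formula~\cite{CFKS}. The determinant argument used to count iterations is standard in stochastic regression~\cite{LW} and in planning with a simulator~\cite{Yin}, and Section~\ref{eigen} uses optimistic elimination as in~\cite{WVR}.

Section~\ref{setup} gives the assumptions and examples. The stopped chains and their bounds are the subject of Section~\ref{measures}. Section~\ref{algorithm} contains the algorithm, and Section~\ref{theorems} the convergence theorems with their proofs. Section~\ref{eigen} treats the lowest eigenvalue of a Hermitian matrix, by means of a chain on pairs of states. Section~\ref{sampling} shows how to sample from the squared solution. Section~\ref{role} shows by an example that the model cannot be dispensed with.

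\section{Markov-process expectations with signed weights}
\label{setup}

Let $S$ be a Polish space with a $\sigma$-finite measure $m$. The norm of the complex space $L^2(m)$ is written $\|\cdot\|$, the Euclidean norm $|\cdot|$, and the conjugate transpose $*$. The equation to be solved is
\[
A\mu=b,\qquad \mu\in L^2(m).
\]

\begin{ass}
\label{kernel}
Substochastic kernels $K$ and $\check K$ and a measurable function $\sigma$ with $|\sigma|\leq1$ are given, such that
\[
m(\md z)K(z,\md y)=m(\md y)\check K(y,\md z),\qquad Av(z)=\int\sigma(z,y)v(y)K(z,\md y).
\]
\end{ass}

By Cauchy-Schwarz, $|Av|^2\leq K|v|^2$ pointwise, and integration gives $\|Av\|\leq\|v\|$.

\begin{ass}
\label{coercive}
The equation has a solution, and a number $\lambda>0$ is known with $\|Av\|\geq\lambda\|v\|$ for all $v\in L^2(m)$.
\end{ass}

\begin{ass}
\label{model}
The state of interest $x_0$ has $m(\{x_0\})=1$. The model consists of the functions $B\alpha$, $\alpha\in\C^p$, where $B(x)=[B_1(x),\ldots,B_p(x)]$, $\|B_j\|\leq1$, and $B(x_0)\neq0$.
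\end{ass}

The $B_j$ may be normalized with very crude bounds and may be nearly dependent, since only the logarithm of $|\alpha|$ will affect the cost.

\paragraph{Matrices.} Let $S$ be countable and $m$ the counting measure. Every matrix whose absolute row and column sums are at most one satisfies Assumption~\ref{kernel}, with $K(z,y)=\check K(y,z)=|A(z,y)|$. No symmetry is required.

\paragraph{Discounted scores.} Let $P$ be the kernel of a Markov chain, restricted to the nonterminal states, and suppose it has a substochastic reversal with respect to $m$. For scores $s$ and discount factors $\beta$, the expected total discounted score satisfies
\[
\mu=h+P_\beta\mu,\qquad P_\beta(x,\md y)=\beta(x,y)P(x,\md y),
\]
where $h$ is the expected discounted score of the first transition~\cite[\S2]{Meester}. Now let $s$ and $\beta$ be complex, with $|\beta|\leq M_\beta$. Then Assumption~\ref{kernel} holds for
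\[
A=\frac{I-P_\beta}{1+M_\beta},\qquad K=\frac{I+M_\beta P}{1+M_\beta},\qquad b=\frac h{1+M_\beta}.
\]
For example, take simple random walk on $\mathbb Z^k$, with $\beta(x,x\pm e_j)=c\,(-1)^{x_1+\cdots+x_{j-1}}$ and a nonzero score on a single transition. The contributions of the $k$ directions to $P_\beta$ are self-adjoint, anticommute, and have norm at most $c/k$. Hence $\|P_\beta\|\leq c/\sqrt k$, and Assumption~\ref{coercive} holds for $0<c<\sqrt k$. The path sum diverges absolutely as soon as $c>1$.

\paragraph{Averages.} Without atoms, one can estimate $\int\mu\,\md\pi$ for a probability $\pi$ with bounded density. Scale $m$ so that $\pi\leq m$. Adjoin a state $x_0$ of mass one with the equation $\mu(x_0)-\int\mu\,\md\pi=0$, put $B(x_0)=\int B\,\md\pi$, and halve all equations and basis functions. Then Assumptions~\ref{kernel} and~\ref{coercive} hold with $\lambda/4$ in place of $\lambda$.

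\medskip
Work is counted in \emph{steps}. A step consists of a draw $z$ from $\check K(x,\cdot)$, integration against $K(z,\cdot)$, and a draw from a tilted version of $K(z,\cdot)$. Apart from the reversal, operations of this kind occur at every transition of the classical algorithm. For a matrix with at most $k$ nonzero entries per row and column, a step takes $O(kp)$ operations and evaluations of basis functions. Arithmetic is taken to be exact. Inner products of basis functions are never needed.

\section{A class of stopped Markov measures}
\label{measures}

A \emph{guide} is a function $v\in L^2(m)$ with $v(x_0)=1$. Put
\[
g_v(z)=\int|v(y)|^2K(z,\md y),\qquad \pi_v(z)=\frac{|Av(z)|^2}{g_v(z)}\leq1 .
\]
The \emph{path guided by $v$} starts at $X_0=x_0$. From a state $x$, one step is made as follows.
\begin{enumerate}[label=(\roman*)]
\item Draw $z$ from $\check K(x,\cdot)$. With the remaining probability $1-\check K(x,S)$, stay at $x$ and end the step.
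\item With probability $\pi_v(z)$, stop the path and return $Z=z$.
\item Otherwise move to a state drawn from $|v(y)|^2K(z,\md y)/g_v(z)$.
\end{enumerate}
Let $\tau$ be the number of the step in which the path stops, and $Q_v$ the substochastic kernel of the surviving path. Write $m_v=|v|^2m$, and $\langle\cdot,\cdot\rangle_v$ for the inner product of $L^2(m_v)$. Assumption~\ref{kernel} gives
\begin{equation}
\label{push}
\int m_v(\md x)\check K(x,\md z)=g_v(z)\,m(\md z).
\end{equation}
By induction, the visited states have laws absolutely continuous with respect to $m_v$, and $0<g_v(z)<\infty$ almost surely at each draw. The path is therefore well defined.

\subsection{Bounds}

\begin{lemma}
\label{form}
Under Assumption~\ref{kernel}, $Q_v$ is self-adjoint on $L^2(m_v)$, $0\leq Q_v\leq I$, and
\[
\langle f,(I-Q_v)f\rangle_v\geq\tfrac12\|A(fv)\|^2\qquad\text{for } f\in L^2(m_v).
\]
\end{lemma}
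\textbf{Proof.}
Let $\tilde f(z)=\int f(y)|v(y)|^2K(z,\md y)/g_v(z)$, with $\tilde f=0$ where $g_v=0$. The relation between $K$ and $\check K$ shows that
\[
\langle f_1,Q_vf_2\rangle_v=\int(1-\check K1)\,\overline{f_1}f_2\,\md m_v+\int(1-\pi_v)\,g_v\,\overline{\tilde f_1}\,\tilde f_2\,\md m .
\]
This form is Hermitian and nonnegative. Since $\pi_vg_v=|Av|^2$, it also follows that
\begin{equation}
\label{dirichlet}
\langle f,(I-Q_v)f\rangle_v=\iint|f(y)-\tilde f(z)|^2|v(y)|^2K(z,\md y)\,m(\md z)+\int|\tilde f|^2|Av|^2\,\md m .
\end{equation}
On the other hand,
\[
A(fv)(z)=\int\sigma(z,y)\bigl(f(y)-\tilde f(z)\bigr)v(y)K(z,\md y)+\tilde f(z)Av(z).
\]
By Cauchy-Schwarz, the squared norms of these two terms are bounded by the two terms of~\eqref{dirichlet}.\qed

\begin{lemma}
\label{bounds}
Let Assumption~\ref{kernel} hold, let $m(\{x_0\})=1$, and let $v$ be a guide.
\begin{enumerate}[label=\bf\alph*]
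\item For every integer $T$ and measurable $C$,
\[
\PP(\tau\leq T,\ Z\in C)\leq T\int_C|Av|^2\,\md m .
\]
\item If $\|Au\|\geq\lambda\|u\|$ for all $u\in L^2(m)$, then
\[
\PP(\tau>t)\leq\|v\|\,\me^{-\lambda^2t/2},\qquad \PP(Z\in C)\leq\frac2{\lambda^2}\int_C|Av|^2\,\md m .
\]
\end{enumerate}
\end{lemma}
\textbf{Proof.}
Let $u_t(x)=Q_v^t(x,\{x_0\})$. Because $m_v(\{x_0\})=1$ and $Q_v$ is self-adjoint,
\[
\PP(\tau>t,\ X_t\in C)=\langle\one_{x_0},Q_v^t\one_C\rangle_v=\int_Cu_t\,\md m_v .
\]
Consequently
\begin{equation}
\label{exit}
\PP(\tau\leq T,\ Z\in C)=\int\sum_{t<T}u_t(x)\,m_v(\md x)\int_C\check K(x,\md z)\,\pi_v(z).
\end{equation}
With the sum replaced by $1$, the right-hand side equals $\int_C|Av|^2\md m$, by~\eqref{push}. Part \textbf{a} follows from $u_t\leq1$.

For part \textbf{b}, Lemma~\ref{form} gives $0\leq Q_v\leq(1-\lambda^2/2)I$. The constant function $1$ has norm $\|v\|$ in $L^2(m_v)$, so the bound on $\PP(\tau>t)=\langle\one_{x_0},Q_v^t1\rangle_v$ follows. By the strong Markov property, the expected number of visits to $x_0$ is largest when the path starts there:
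\[
\sum_{t\geq0}u_t(x)\leq\sum_{t\geq0}u_t(x_0)=\langle\one_{x_0},(I-Q_v)^{-1}\one_{x_0}\rangle_v\leq\frac2{\lambda^2}.
\]
Insert this in~\eqref{exit} and let $T\to\infty$.\qed

\medskip
The density of $Z$ is unknown, but $|Av(Z)|^{-2}$ can serve in place of a likelihood ratio. Indeed, under Assumption~\ref{coercive}, $Av(Z)\neq0$ almost surely and
\begin{equation}
\label{second}
\E\left|\frac{f(Z)}{Av(Z)}\right|^2\leq\frac2{\lambda^2}\|f\|^2\qquad\text{for every } f\in L^2(m).
\end{equation}
This bound does not depend on the guide.

\section{The adaptive algorithm}
\label{algorithm}

Fix $\epsilon\in(0,1]$ and put
\[
c=B(x_0),\qquad M=1+p\log\Bigl(1+\frac4{\lambda^2\epsilon^2}\Bigr),\qquad \rho=\epsilon^2M .
\]
The algorithm maintains the matrix $\Sigma_n$ of a regularized least squares problem.
\begin{enumerate}[label=\bf\arabic*.]
\item Start with $\Sigma_0=\rho I$ and $n=0$.
\item Compute $w_n=\min\{\xi^*\Sigma_n\xi: c\,\xi=1\}$ and its minimizer $\xi_n$, that is,
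\[
w_n=(c\,\Sigma_n^{-1}c^*)^{-1},\qquad \xi_n=w_n\Sigma_n^{-1}c^* .
\]
If $w_n\geq M$, set $N=n$ and go to step 5.
\item Simulate one path guided by $v_n=B\xi_n$. Call its stopping point $Z_n$.
\item Record the weighted equation
\[
a_n=\frac{AB(Z_n)}{Av_n(Z_n)},\qquad y_n=\frac{b(Z_n)}{Av_n(Z_n)},
\]
where $AB=[AB_1,\ldots,AB_p]$. Put $\Sigma_{n+1}=\Sigma_n+a_n^*a_n$, increase $n$ by one, and return to step 2.
\item Return $\hat\mu=c\,\hat\alpha$, where $\hat\alpha$ minimizes
\[
F(\alpha)=\rho|\alpha|^2+\sum_{n<N}|y_n-a_n\alpha|^2 .
\]
\end{enumerate}
Among the model functions that equal one at $x_0$, the guide $v_n$ is the one least visible in the equations recorded so far. By construction $a_n\xi_n=1$. Apart from the path, an iteration takes $O(p^2)$ operations.

\section{The convergence theorems}
\label{theorems}

\begin{theorem}
\label{main}
Under Assumptions 1--3, for every $\alpha\in\C^p$,
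\[
\bigl(\E|\hat\mu-\mu(x_0)|^2\bigr)^{1/2}\leq\frac3\lambda\|b-AB\alpha\|+\epsilon|\alpha| .
\]
The number of paths satisfies
\[
\E N\leq2+2p\log\Bigl(1+\frac4{\lambda^2\epsilon^2}\Bigr),
\]
and each path, given the earlier ones, takes on average at most $1+2\lambda^{-2}\bigl(1+\log(\sqrt p/\epsilon)\bigr)$ steps.
\end{theorem}

Thus the error falls exponentially in the number of paths until it reaches a level set by the best function in the model. The bound on the path length grows with the number of digits. This growth can be avoided if, as in~\cite[\S4]{Meester}, the model is exact and is identified by a design.

\begin{theorem}
\label{expconv}
Let Assumptions 1--3 hold with each of the distinct states $x_1,\ldots,x_d$ in the role of $x_0$. Suppose that $\mu=B\alpha_\star$, and that a constant $\Lambda$ is known with $|\alpha|^2\leq\Lambda^2\sum_i|B(x_i)\alpha|^2$ for all $\alpha$. Then there is an iteration, taking on average $O\bigl(dp\lambda^{-2}\log^2(2dp\Lambda/\lambda)\bigr)$ steps per round, whose iterates $\mu^{(n)}=B\alpha^{(n)}$ satisfy
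\[
\E|\alpha^{(n)}-\alpha_\star|^2\leq4^{-n}|\alpha^{(0)}-\alpha_\star|^2
\]
for every $\alpha^{(0)}$. In particular $\theta^n\|\mu^{(n)}-\mu\|\to0$ almost surely for $1<\theta<2$.
\end{theorem}

Two facts are needed for Theorem~\ref{main}. Each path increases either the precision $w_n$ or the determinant of $\Sigma_n$, and the determinant cannot grow much because of~\eqref{second}. They are established first.

\subsection{Progress in one iteration}

\begin{lemma}
\label{progress}
For $n<N$, $\;w_{n+1}+\log\det\Sigma_{n+1}\geq w_n+\log\det\Sigma_n+1$.
\end{lemma}
\textbf{Proof.}
Let $\ell=a_n\Sigma_n^{-1}a_n^*$, so that $\det\Sigma_{n+1}=(1+\ell)\det\Sigma_n$. From $a_n\xi_n=1$ one has $a_n\Sigma_n^{-1}c^*=1/w_n$. The Sherman-Morrison formula then gives
\[
0<\frac1{w_{n+1}}=\frac1{w_n}\Bigl(1-\frac1{w_n(1+\ell)}\Bigr).
\]
Since $1/(1-t)\geq1+t$ for $t<1$,
\[
w_{n+1}\geq w_n+\frac1{1+\ell}\geq w_n+1-\log(1+\ell),
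\]
which is the assertion.\qed

\subsection{The number of paths}

\begin{lemma}
\label{count}
$\E N\leq2M$.
\end{lemma}
\textbf{Proof.}
Fix $k$, and let $N'=\min(N,k)$ and $t=\E N'/M$. For $n<N$, Lemma~\ref{progress} and $w_n<M$ give $n\leq M+\log\det(\Sigma_n/\rho)$. Use this for $n=N'-1$, and bound the determinant by the trace through the inequality of the arithmetic and geometric means:
\[
N'\leq M+1+p\log\Bigl(1+\frac1{p\rho}\sum_{n<N'}|a_n|^2\Bigr).
\]
The event $\{n<N'\}$ is determined before path $n$ is drawn. By~\eqref{second} and $\|AB_j\|\leq1$, the conditional mean of $|a_n|^2$ is at most $2p/\lambda^2$. Jensen's inequality now yields
\[
tM\leq M+1+p\log\Bigl(1+\frac{2t}{\lambda^2\epsilon^2}\Bigr).
\]
The right side minus the left side is concave in $t$, positive at $t=0$, and zero at $t=2$. Hence $t\leq2$. Let $k\to\infty$.\qed

\subsection{Proofs of the theorems}

\textbf{Proof of Theorem~\ref{main}.}
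The bound on $\E N$ is Lemma~\ref{count}. For $n<N$ one has $\rho|\xi_n|^2\leq w_n<M$, so $\|v_n\|\leq\sqrt p\,|\xi_n|\leq\sqrt p/\epsilon$. By Lemma~\ref{bounds}\textbf{b}, the mean length of path $n$ is at most
\[
1+\int_0^\infty\min\bigl(1,\sqrt p\,\epsilon^{-1}\me^{-\lambda^2t/2}\bigr)\md t=1+2\lambda^{-2}\bigl(1+\log(\sqrt p/\epsilon)\bigr).
\]

Fix $\alpha$ and let $f=b-AB\alpha$. The function $F$ is a nonnegative quadratic with matrix $\Sigma_N$ and minimizer $\hat\alpha$. By the definition of $w_N$,
\[
F(\alpha)\geq(\alpha-\hat\alpha)^*\Sigma_N(\alpha-\hat\alpha)\geq w_N|c\,\alpha-\hat\mu|^2\geq M|c\,\alpha-\hat\mu|^2 .
\]
Further, $y_n-a_n\alpha=f(Z_n)/Av_n(Z_n)$. Conditioning as in Lemma~\ref{count} and using~\eqref{second},
\[
\E F(\alpha)\leq\rho|\alpha|^2+\frac2{\lambda^2}\|f\|^2\,\E N\leq M\Bigl(\epsilon^2|\alpha|^2+\frac4{\lambda^2}\|f\|^2\Bigr).
\]
So the root mean square of $\hat\mu-c\,\alpha$ is at most $\epsilon|\alpha|+2\|f\|/\lambda$. Finally, $|c\,\alpha-\mu(x_0)|\leq\|B\alpha-\mu\|\leq\|f\|/\lambda$.\qed

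\medskip
\textbf{Proof of Theorem~\ref{expconv}.}
Note that $\Lambda\geq1$, and take $\epsilon=1/(2\Lambda\sqrt d)$. Given $\alpha^{(n)}$, run the algorithm at each $x_i$ with right-hand side $b-A\mu^{(n)}$. The solution of this equation is $B(\alpha_\star-\alpha^{(n)})$. By Theorem~\ref{main}, each of the $d$ estimates has conditional mean square error at most $\epsilon^2|\alpha_\star-\alpha^{(n)}|^2$.

Fit the model to these estimates by ordinary least squares, and add the result to $\alpha^{(n)}$. The fit is a left inverse of the design matrix and has norm at most $\Lambda$. Therefore
\[
\E\bigl[\,|\alpha^{(n+1)}-\alpha_\star|^2\bigm|\alpha^{(n)}\bigr]\leq\Lambda^2d\epsilon^2|\alpha^{(n)}-\alpha_\star|^2=\tfrac14|\alpha^{(n)}-\alpha_\star|^2 .
\]
For $\theta<2$ the series $\sum_n\theta^{2n}|\alpha^{(n)}-\alpha_\star|^2$ thus has a finite mean, so its terms tend to zero almost surely. The number of steps is read off from Theorem~\ref{main}.\qed

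\medskip
For an exact model, a version without regularization even terminates. Take as guide any model function with $v(x_0)=1$ and $Av=0$ at the points found so far. Each path produces a row $AB(Z)$ outside the span of the earlier ones, so after at most $p$ paths no such guide is left. Then $B(x_0)$ is a linear combination of these rows, and $\mu(x_0)$ is almost surely the same combination of the values $b(Z)$. No bound on path lengths or on sensitivity to model error is claimed for this version.

\section{An eigenvalue problem with signs}
\label{eigen}

The eigenvalue algorithm of~\cite{Desai}, analyzed in~\cite[\S6]{Meester}, requires a finite nonnegative matrix. Here the matrix is Hermitian with arbitrary signs or phases, $S$ is countable, and $m$ is the counting measure.

\begin{ass}
\label{hamiltonian}
\begin{enumerate}[label=\bf\alph*]
\item $H$ is Hermitian, with finitely many nonzero entries per row and absolute row sums at most one. The bottom of its spectrum is $E_0$.
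\item A number $\gamma\in[0,2]$ is known such that $H\geq E_0I+\gamma(I-\Pi)$ for some orthogonal projection $\Pi$ of rank one.
\item $\|B_j\|\leq1$, and for a known state $x_0$ and a known $R\geq1$ the model contains a function $\nu_\star=B\alpha_\star$ with
\[
\nu_\star(x_0)=1,\qquad|\alpha_\star|\leq R,\qquad\|(H-E_0)\nu_\star\|\leq\eta .
\]
\end{enumerate}
\end{ass}

Part \textbf{b} says that $\gamma$ is a lower bound for the spectral gap; $\gamma=0$ is always allowed. If the model contains a ground state that does not vanish at $x_0$, then part \textbf{c} holds with $\eta=0$ for $R$ large enough.

\begin{theorem}
\label{eigthm}
Let Assumption~\ref{hamiltonian} hold and let $0<\epsilon\leq1/2$. There are integers
\[
N=O\bigl(p\log(pR/\epsilon)\bigr),\qquad T=O\bigl((\gamma+\epsilon)^{-2}\log(pR/\epsilon)\bigr)
\]
and an algorithm using at most $N$ paths of at most $T$ steps, with the following property. If $\eta\leq\epsilon/(40R\sqrt{pNT})$, then with probability at least $3/4$ it returns a number in $(E_0-\epsilon,E_0]$.
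\end{theorem}

For an exact model the amplitude of the normalized ground state at $x_0$ may be exponentially small, since only $\log R$ enters the cost. The tolerance for model error, however, shrinks with $1/R$.

The difficulty is that $H-E$ becomes singular as $E$ approaches $E_0$. It is avoided by testing two candidates against each other. For functions $f$ and $g$ put $(f\wedge g)(x,y)=f(x)g(y)-f(y)g(x)$. Order $S$, and identify antisymmetric functions on $S\times S$ with functions on the pairs $x<y$. On this space $H_2=H\otimes I+I\otimes H$ is a Hermitian matrix with absolute row sums at most two. The operator $\Pi\otimes\Pi$ annihilates antisymmetric functions, and $(I-\Pi)\otimes(I-\Pi)\geq0$. Hence $\Pi\otimes I+I\otimes\Pi\leq I$ on these functions, and
\begin{equation}
\label{pairgap}
H_2\geq(2E_0+\gamma)I .
\end{equation}

\textbf{Proof of Theorem~\ref{eigthm}.}
Put $W=\sqrt{8p}\,R$ and $C_1=8TW^2/\epsilon^2$. Choose $N$ and $T$ such that
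\[
T=\bigl\lceil32(\gamma+\epsilon)^{-2}\log(24NW^2/\epsilon)\bigr\rceil,\qquad 2^N>(1+96R^2NC_1)^{2p}.
\]
A sufficiently large constant multiple of $p\log(pR/\epsilon)$ will do for $N$.

For $\nu=B\alpha$ and $E\in[-1,1]$, let $u=(\alpha,-E\alpha)\in\C^{2p}$. With the row vector $e(z)=[HB(z),B(z)]$, the residual $r=(H-E)\nu$ satisfies $r(z)=e(z)u$. The algorithm maintains a matrix $\Sigma$, initially
\[
\Sigma_0=\frac1{8R^2}I+\frac{16}{\epsilon^2}e(x_0)^*e(x_0).
\]
Call $(\nu,E)$ a \emph{candidate} if $\nu(x_0)=1$ and $u^*\Sigma u\leq1$. The candidates form a compact set. Since $\Sigma$ only increases, they all satisfy $\|\nu\|\leq W$ and $|r(x_0)|\leq\epsilon/4$. The following iteration is performed at most $N$ times. The algorithm fails if it runs out of candidates or iterations.
\begin{enumerate}[label=\bf\arabic*.]
\item Find a candidate $(\nu,E)$ with least $E$. Find a candidate $(\nu',E')$ with least $E'\geq E+\epsilon$; if there is none, return $E$. Let $r$ and $r'$ be their residuals.
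\item Since $|H(\nu'-\nu)(x_0)|\geq\epsilon/2$, some neighbor $y_0\neq x_0$ has $|\nu'(y_0)-\nu(y_0)|\geq\epsilon/2$. On the space of pairs put
\[
A=\tfrac14(H_2-E-E'),\qquad\omega=\nu\wedge\nu' .
\]
The value $\omega_0$ of $\omega$ at the pair $\{x_0,y_0\}$ has modulus at least $\epsilon/2$. Simulate the path from this pair guided by $\omega/\omega_0$. If it has not stopped after $T$ steps, return $E$.
\item At the stopping pair, $4A\omega=r\wedge\nu'+\nu\wedge r'$ is a nonzero sum of four terms. Select a term of largest modulus. It contains one residual factor $r^\sharp(Z)$, where $r^\sharp\in\{r,r'\}$ and $Z$ is a member of the pair. Add $a^*a$ to $\Sigma$, where $a=e(Z)/r^\sharp(Z)$.
\end{enumerate}
Step 1 involves no simulation. For fixed $E$ one has $u^*\Sigma u=\alpha^*\Sigma_E\alpha$, with $\Sigma_E$ positive definite and quadratic in $E$. A candidate with this $E$ exists if and only if $\det\Sigma_E\leq B(x_0)\operatorname{adj}(\Sigma_E)B(x_0)^*$. So step 1 amounts to finding the roots of one polynomial of degree at most $2p$, which is taken to be done exactly.

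At the stopping pair, $|A\omega|$ is at most the modulus of the selected term. Lemma~\ref{bounds}\textbf{a} therefore gives, for every $f\in L^2(m)$ and conditionally on the earlier iterations,
\begin{equation}
\label{pairsecond}
\E\left[\left|\frac{f(Z)}{r^\sharp(Z)}\right|^2;\ \tau\leq T\right]\leq\frac T{|\omega_0|^2}\sum_{z,y}|f(z)|^2\bigl(|\nu(y)|^2+|\nu'(y)|^2\bigr)\leq C_1\|f\|^2 .
\end{equation}
Three events are now shown to have probability at most $1/12$ each.

The first is that $(\nu_\star,E_0)$ ceases to be a candidate. Its vector $u_\star$ has $u_\star^*\Sigma_0u_\star\leq1/4+16\eta^2/\epsilon^2\leq1/2$. By~\eqref{pairsecond}, the sum of the increments $|au_\star|^2$ has mean at most $NC_1\eta^2\leq1/25$. By Markov's inequality it exceeds $1/2$ with probability less than $1/12$.

The second is that a path with $E+\epsilon\leq E_0$ and $E'\leq E_0$ survives $T$ steps. For such a path~\eqref{pairgap} gives $A\geq\frac14(\gamma+\epsilon)I$, and the guide has norm at most $2W^2/\epsilon$. By Lemma~\ref{bounds}\textbf{b} and the choice of $T$, it survives with probability at most $1/(12N)$.

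The third is that $N$ updates are made. In each update, one of the two candidates has $au=1$ and $u^*\Sigma u\leq1$. Hence $a\Sigma^{-1}a^*\geq1$, and $\det\Sigma$ at least doubles. By~\eqref{pairsecond}, the sum of all $|a|^2$ has mean at most $2pNC_1$. So with probability at least $11/12$,
\[
\frac{\det\Sigma}{\det\Sigma_0}\leq\Bigl(1+\frac{8R^2}{2p}\sum|a|^2\Bigr)^{2p}\leq(1+96R^2NC_1)^{2p}<2^N .
\]

Outside these events the algorithm returns a number $E$ while $(\nu_\star,E_0)$ is a candidate, so $E\leq E_0$. If $E+\epsilon\leq E_0$, then $E'$ would exist with $E'\leq E_0$, the path would have stopped, and $E$ would not have been returned. Hence $E>E_0-\epsilon$.\qed

\section{Sampling from the solution}
\label{sampling}

When a guide nearly solves a homogeneous equation, its path rarely stops, and the path can then be used as a sampler. Let Assumptions~\ref{kernel} and~\ref{model} hold. In place of Assumption~\ref{coercive}, suppose that for some unit vector $\psi$ and a known $\lambda\in(0,1]$,
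\begin{equation}
\label{nullgap}
\|Av\|\geq\lambda\dist(v,\C\psi)\qquad\text{for all } v\in L^2(m).
\end{equation}

\begin{theorem}
\label{samplethm}
In this setting, suppose that the model contains $\nu_\star=B\alpha_\star$ with $\nu_\star(x_0)=1$, $|\alpha_\star|\leq R$ and $\|A\nu_\star\|\leq\eta$, where $R\geq1$ is known. For $0<\delta\leq1/2$ there are integers
\[
N=O\bigl(p\delta^{-2}\log(pR/\lambda\delta)\bigr),\qquad T=O\bigl(\lambda^{-2}\log(pR/\delta)\bigr)
\]
and an algorithm using at most $N$ paths of at most $2T$ steps, with the following property. If $\eta^2\leq\delta/(4NT)$, the law of its output is within total variation distance $\delta$ of $|\psi|^2m$.
\end{theorem}

The proof uses one more lemma.

\begin{lemma}
\label{survive}
Assume~\eqref{nullgap}. Let $v$ be a guide with $\|v\|\leq W$, and let $T\geq4/\lambda^2$. Put $\iota=W\me^{-\lambda^2T/2}$ and $q=\PP(\tau\leq2T)$. Then for every measurable $C$,
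\[
\PP(X_T\in C,\ \tau>2T)\geq\int_C|\psi|^2\md m-2\sqrt{q+3\iota}.
\]
\end{lemma}
\textbf{Proof.}
One may assume $q+3\iota<1/4$. By Lemma~\ref{form} and~\eqref{nullgap}, $\langle f,Q_vf\rangle_v\leq(1-\lambda^2/2)\langle f,f\rangle_v$ whenever $fv\perp\psi$. So the spectral subspace of $Q_v$ for $(1-\lambda^2/2,1]$ has dimension at most one. It is not zero, since otherwise $1-q\leq\iota$. Let $f$ be a real unit eigenfunction that spans it, with eigenvalue $\theta$, and put $\kappa=f(x_0)\langle f,1\rangle_v$.

For $t\geq T$ one has $|\PP(\tau>t)-\kappa\theta^t|\leq\iota$. Thus
\[
\kappa\theta^{2T}\geq1-q-\iota,\qquad\kappa\theta^T\leq1+\iota,
\]
and so $\theta^T\geq1-q-2\iota$. It follows that $T(1-\theta)\leq2(q+2\iota)$. By Lemma~\ref{form} and~\eqref{nullgap},
\[
\dist(fv,\C\psi)^2\leq2(1-\theta)/\lambda^2\leq q+2\iota .
\]
For unit vectors $\varphi$ and $\psi$, the total variation distance between $|\varphi|^2m$ and $|\psi|^2m$ is at most $(1-|\langle\varphi,\psi\rangle|^2)^{1/2}=\dist(\varphi,\C\psi)$. Hence $f^2m_v$ is within $\sqrt{q+2\iota}$ of $|\psi|^2m$.

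The measure $\PP(X_T\in\cdot\,,\tau>2T)$ has density $(Q_v^T\one_{x_0})(Q_v^T1)$ with respect to $m_v$. The two factors have norms at most $1$ and $W$, and their components orthogonal to $f$ have norms at most $\iota/W$ and $\iota$. So this density differs from $\kappa\theta^{2T}f^2$ by at most $2\iota$ in $L^1(m_v)$. The total loss is at most $\sqrt{q+2\iota}+(q+\iota)+2\iota\leq2\sqrt{q+3\iota}$.\qed

\medskip
\textbf{Proof of Theorem~\ref{samplethm}.}
Take $W=\sqrt{2p}\,R$ and $T=\lceil2\lambda^{-2}\log(100W/\delta^2)\rceil$, so that $\iota\leq\delta^2/100$. Let $N$ be the least positive integer with $N\geq96p\delta^{-2}\log(1+2TNR^2)$.

Perform $N$ iterations of steps 2--4 of Section~\ref{algorithm}, starting from $\Sigma_0=R^{-2}I$, with two changes. A path that survives $2T$ steps is ended and leaves $\Sigma$ unchanged. In place of the test $w_n\geq M$, the iteration is abandoned as soon as $w_n>2$. Choose $J$ uniformly from $\{0,\ldots,N-1\}$. Return the state $X_T$ of path $J$ if that path was simulated and survived, and return $x_0$ otherwise.

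All guides used have norm at most $W$. One has $w_n\leq\alpha_\star^*\Sigma_n\alpha_\star\leq1+\sum_k|a_k\alpha_\star|^2$, where the sum is over the stopped paths. By Lemma~\ref{bounds}\textbf{a} this sum has mean at most $2TN\eta^2$. So the iteration is abandoned with probability at most $\delta/2$.

Each stopped path multiplies $\det\Sigma$ by at least $3/2$, because $a_n\xi_n=1$ and $w_n\leq2$. The mean of $\sum_k|a_k|^2$ is at most $2TNp$. As in Lemma~\ref{count}, the expected number of stopped paths is therefore at most $3p\log(1+2TNR^2)$. Hence path $J$ is simulated and stops with probability at most $\delta^2/32$. Apply Lemma~\ref{survive} conditionally on its guide, and use Jensen's inequality. The total variation distance is at most
\[
\delta/2+2\sqrt{\delta^2/32+3\delta^2/100}\leq\delta,
\]
as required.\qed

\medskip
The theorem applies to the ground state $\psi$ of Section~\ref{eigen} when $\gamma>0$ and the model is exact. The median of $O(\log(1/\delta))$ runs of Theorem~\ref{eigthm} gives $\hat E\in(E_0-\epsilon,E_0]$ with probability at least $1-\delta$. Then $A=(H-\hat E)/2$ satisfies~\eqref{nullgap} with $\lambda=\gamma/2$, and $\|A\nu_\star\|\leq\epsilon\sqrt p\,R$ can be made small enough at polylogarithmic cost. So $|\psi|^2$ can be sampled in a number of steps polynomial in $p$, $1/\gamma$, $1/\delta$ and $\log R$. The setting of~\cite{BCGL}, in which the amplitudes are known, corresponds to $p=1$.

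It also applies to a matrix equation with a point source $b=\one_{z_0}$, under Assumption~\ref{coercive}. Adjoin a new starting state $x_0$ with a zero row, add its indicator to the model, and use the operator $v\mapsto\frac12\bigl(Av-\lambda v(x_0)b\bigr)$. This satisfies~\eqref{nullgap} with $\lambda/2$, for $\psi$ proportional to $\one_{x_0}+\lambda\mu$, and one may take $\eta=\lambda\|b-AB\alpha\|/2$. The original states carry mass at least $\lambda^2/2$ under $|\psi|^2$. Conditioning on them gives samples from $|\mu|^2/\|\mu\|^2$ with error $O(\delta/\lambda^2)$. This is the distribution produced by the quantum algorithm of~\cite{HHL}.

\section{The role of the model}
\label{role}

When an unbiased estimator of moderate variance exists, a poor model can be compensated for by more replications. With signs this is in general impossible at reasonable cost, for any method.

\begin{prop}
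\label{lower}
Let $k\geq1$ and $L=3k+2$. There is a family of finite matrices with at most $L+1$ nonzero entries per row and column, satisfying Assumptions~\ref{kernel} and~\ref{coercive} with $\lambda=1/(21L)$, and a fixed $b$, with the following property. Every randomized algorithm that estimates $\mu(x_0)$ with root mean square error at most $\|b\|/(50\lambda)$ on all members must inspect, on some member, an expected number $\Omega(2^{k/2}/k)$ of rows or columns.
\end{prop}
\textbf{Proof.}
For $f,g:\{0,1\}^k\to\{-1,1\}$ let
\[
\Phi=2^{-3k/2}\sum_{x,y}f(x)(-1)^{x\cdot y}g(y).
\]
Aaronson and Ambainis~\cite{AA} proved that distinguishing $|\Phi|\leq1/100$ from $\Phi\geq3/5$ with error probability at most $1/3$ requires $\Omega(2^{k/2}/k)$ evaluations of $f$ and $g$.

The number $\Phi$ is the $(0,0)$ entry of a product of $L$ unitary matrices: $3k$ Hadamard transforms of single bits, and the diagonal matrices of $f$ and $g$. Call them $U_{L+1},\ldots,U_{2L}$ in the order of application, and let $U_t=I$ for the other $t\leq3L$. The unknowns are vectors $\mu_1,\ldots,\mu_{3L}$ indexed by $\{0,1\}^k$, and one number $\mu(x_0)$. With $\mu_0=0$, the equations are
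\[
\mu_t-U_t\mu_{t-1}=
\begin{cases}L^{-1/2}\one_0&\text{for } t\leq L,\\ 0&\text{for } t>L,\end{cases}
\qquad
L^{-1/2}\mu(x_0)-L^{-1}\sum_{t>2L}\mu_t(0)=0 .
\]
They give $\mu(x_0)=L\Phi$.

The absolute row and column sums are at most $3$. The inverse of the first group of equations is a sum of $3L$ contractions, so the inverse of the whole system has norm at most $6L+\sqrt L\leq7L$. After division by $3$, the assumptions hold with $\lambda=1/(21L)$, and $\|b\|/\lambda=7L$.

By Chebyshev's inequality, an algorithm as in the statement finds $\Phi$ within $0.29$ with probability at least $3/4$, and this distinguishes the two cases. Cutting it off at twelve times its largest expected cost leaves an error probability of at most $1/3$. Each row or column depends on at most one value of $f$ or $g$, so the cited bound applies.\qed

\medskip
For the model $B=[\one_{x_0}]$ and $\alpha=0$, the bound of Theorem~\ref{main} is $3\|b\|/\lambda$. So its factor $3$ cannot be replaced by $1/50$ without work exponential in $1/\lambda$.

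The same encoding shows how severe the cancellations covered by Theorem~\ref{main} can be. It applies to any quantum circuit of $L$ Hadamard, permutation and phase gates. Suppose that every state of the computation is within distance $\eta$ of a combination of $p$ known functions of norm at most one, with unknown coefficients of norm at most $R$. Use a copy of these functions at each time $t$, together with $\one_{x_0}$. Then $\mu$ is within $\sqrt3L\eta$ of the model. The output amplitude is obtained with root mean square error $O(L\eta)+\epsilon$, in an expected number of steps polynomial in $p$, $L$ and $\log(R/\epsilon)$.

None of this provides a way of finding a good model, and Proposition~\ref{lower} shows that one cannot always be found cheaply. It remains open whether the factor $\lambda^{-2}$ in the path length is necessary, and for which nonlinear models a polynomial bound holds.

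\end{document}
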